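# Paired Deconfounding for High-Dimensional Multi-Site Data: How Heterogeneous Must Hidden Confounders Be?

Claude

*Autonomous unpublished manuscript*

**Abstract:** When hidden confounders are removed separately at each site of a study, a bias can remain that no number of sites averages away. We show that differences between the sites' confounders can remove this bias, and we determine how large the differences must be. For two sites with the same unknown and unstructured idiosyncratic covariance, we construct a linear estimating equation that is exactly unbiased in finite samples. With $p$ predictors and $n$ observations per site, let $\tau$ be the smallest singular value of the two sites' stacked loadings. When the total sample size is large, the rate of an oracle that observes the confounders is attainable if and only if $\tau\gtrsim(p/n)^{1/4}$. With one confounder per site, we obtain the minimax rate on both sides of this threshold. We also prove selection consistency and asymptotic normality, with no upper limit on the number of sites.

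*Key words and phrases:* Distributed estimation, heterogeneous hidden confounders, incidental parameters, minimax rate, U-statistic.

## 1. Introduction

Observational studies add sites to gain precision, but each site brings its own unmeasured factors, such as instruments and assay batches. Li, Huang, Qin and Zhu (2026) model these factors as site-specific pervasive confounders in a sparse linear regression. They deconfound each site by a spectral transformation and then aggregate. Their normal limit requires the singular values of the loadings to be much larger than $\sqrt N$, where $N$ is the total sample size (their Assumption 9). With bounded loadings this forces $N\ll p$, whereas their application has $N=5638$ and $p=2924$.

That work treats heterogeneity of the confounders as an obstacle. We ask whether the sites can use it to deconfound one another, and how much of it they need.

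Single-site methods shrink or estimate the leading factors (Ćevid et al., 2020; Guo et al., 2022; Sun et al., 2024). The analogous restriction appears in condition (A2) of Guo et al. (2022). We show that it is not an artifact of the proofs. If each site has an arbitrary well-conditioned idiosyncratic covariance, the coefficients are identified only up to order $p^{-1/2}$. The same holds if that covariance and the loadings are both common to all sites.

Among multi-environment methods, the closest is the causal Dantzig (Rothenhäusler et al., 2019). It assumes that the confounding is invariant while the predictor noise changes, and it inverts a difference of Gram matrices. Our setting is the reverse. The difference has low rank, and the information lies in its null space. Kivva et al. (2025) identify a scalar effect from changes in higher moments. Multi-study factor analysis (De Vito et al., 2019; Chandra et al., 2025) separates shared from study-specific covariance, but imposes a factor structure on the shared part.

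Our answer is as follows. Suppose that sites are matched in pairs with a common idiosyncratic covariance, and let $\tau$ measure the separation of the partners' loadings. For one pervasive confounder per site and $s$ nonzero coefficients, under the side conditions of Theorem 5, the minimax $\ell_2$ error is of order

$$
\sqrt{\frac{s\log p}{N}}+\min\left\{\frac{\sqrt{p/n}}{\tau^2}\sqrt{\frac{s\log p}{N}},\ \frac1{\sqrt p}\right\}. \tag{1.1}
$$

Homogeneous confounding is therefore the hardest case. For $N\gg ps\log p$, the oracle rate is attainable exactly when the angle between the lines spanned by the partners' loadings is at least of order $(np)^{-1/4}$. The threshold $\tau\asymp(p/n)^{1/4}$ remains sharp for any fixed number of confounders.

The construction draws on several existing ideas. Exact elimination of incidental parameters follows Neyman and Scott (1948) and Bonhomme (2012). Unbiased estimation of covariance minors is studied by Drton et al. (2008), and U-statistics for polynomial constraints by Sturma et al. (2024). Dereziński and Mahoney (2019) use determinant weights to remove inversion bias in distributed averaging. To our knowledge, the paired estimating equation, its moment bounds and the rate (1.1) are new.

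Section 2 gives the model, Section 3 the method and Section 4 the theory. Section 5 concludes. The study is theoretical, and all proofs are in the Supplementary Materials below.

## 2. Model and notation

### 2.1 Notation

Let $[p]=\{1,\dots,p\}$ and $(n)_a=n(n-1)\cdots(n-a+1)$. We write $[z^a]$ for the coefficient of $z^a$ in a polynomial, $e_j$ for the $j$th unit vector, $\lambda_i(\cdot)$ for the $i$th largest singular value, and $\|W\|_{L^t}=(\mathsf E|W|^t)^{1/t}$. A constant $L\ge2$ is fixed throughout. The positive constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $L$. We assume $p\ge C$.

Let $S_r(D)$ be the sum of the $r\times r$ principal minors of a $p\times p$ matrix $D$. The Newton transformation is $T_r(D)=\sum_{i=0}^r(-1)^iS_{r-i}(D)D^i$. Jacobi's formula gives

$$
u^{\mathrm T}T_r(D)v=\frac{d}{d\theta}S_{r+1}(D+\theta vu^{\mathrm T})\Big|_{\theta=0}=\sum_{|I|=r+1}u_I^{\mathrm T}\operatorname{adj}(D_{I,I})\,v_I. \tag{2.1}
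$$

### 2.2 Model description

There are $K$ independent sites, with $K$ even. Site $k$ holds $n_k$ independent copies of $(x,y)$, stored as $(X_k,Y_k)$, where

$$
y=x^{\mathrm T}\beta+h^{\mathrm T}\phi^{(k)}+\xi,\qquad x=\Psi^{(k)\mathrm T}h+E. \tag{2.2}
$$

The unobserved variables $h\in\mathbb R^{q_k}$, $E\in\mathbb R^p$ and $\xi$ are independent and centered, with covariances $I$, $\Sigma_E^{(k)}$ and $\sigma_k^2$. Write $\Sigma_X^{(k)}=\mathsf{Cov}(x)$. The support $\mathcal A$ of $\beta$ has at most $s$ elements.

Pair $m$ consists of sites $2m-1$ and $2m$. Define

$$
\Psi_m=\begin{pmatrix}\Psi^{(2m-1)}\\ \Psi^{(2m)}\end{pmatrix},\qquad r_m=q_{2m-1}+q_{2m},\qquad d_m=\det(\Psi_m\Psi_m^{\mathrm T}).
$$

Let $P_m$ be the projection onto the row space of $\Psi_m$, and $P_m^\perp=I-P_m$. The heterogeneity of the pair is $\lambda_{r_m}(\Psi_m)$. It vanishes if the partners share a loading direction.

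Put $n=\min_kn_k$, $N=\sum_kn_k$ and $\bar r=\max_mr_m$. We assume that the $q_k$ are known, that $1\le q_k\le L$, that $\bar r+1\le n\le p$, and that $n_k\le Ln$.

## 3. Paired deconfounded distributed estimation

### 3.1 Exact deconfounding at one pair

Label the partners 1 and 2 and drop the index $m$. If they share $\Sigma_E$, then

$$
\Sigma_X^{(1)}-\Sigma_X^{(2)}=\Psi^{\mathrm T}J\Psi,\qquad J=\operatorname{diag}(I_{q_1},-I_{q_2}).
$$

When $d>0$, the projection onto the null space of this difference annihilates all the loadings. Plugging in an estimated projection would introduce bias. However, a multiple of the projection is a polynomial in the two covariances, and a polynomial can be estimated without bias. This leads to the *pair score*

$$
U(b)=\frac{(-1)^{q_2}}2\sum_{a=0}^{r+1}\frac{[z^a]\Big[T_r\big(zX_1^{\mathrm T}X_1-X_2^{\mathrm T}X_2\big)\big\{zX_1^{\mathrm T}(Y_1-X_1b)+X_2^{\mathrm T}(Y_2-X_2b)\big\}\Big]}{(n_1)_a\,(n_2)_{r+1-a}}. \tag{3.1}
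$$

The coefficients can be computed by interpolation at $r+2$ values of $z$. The score of pair $m$ is affine in $b$, and we write it as $U_m(b)=U_m(0)-\hat B_mb$.

### 3.2 Distributed estimation

**Step 1. Aggregation:** Each site sends $X_k^{\mathrm T}X_k$ and $X_k^{\mathrm T}Y_k$. For deterministic weights $w_m>0$, the central site forms

$$
\bar U(b)=\frac2K\sum_mw_mU_m(b)=\bar U(0)-\hat Bb.
$$

**Step 2. Sparse estimation:** It computes the Dantzig selector (Candès and Tao, 2007)

$$
\tilde\beta\in\arg\min\{\|b\|_1:\|\bar U(b)\|_\infty\le\eta\}.
$$

**Step 3. Selection and refitting:** It sets $\hat{\mathcal A}=\{j:|\tilde\beta_j|>\eta'\}$ and takes $\hat\beta$, supported on $\hat{\mathcal A}$, to solve $\bar U_{\hat{\mathcal A}}(\hat\beta)=0$. The covariance estimate is

$$
\hat\Omega=\hat B_{\hat{\mathcal A},\hat{\mathcal A}}^{-1}\Big\{\frac4{K^2}\sum_mw_m^2U_{m,\hat{\mathcal A}}(\hat\beta)U_{m,\hat{\mathcal A}}(\hat\beta)^{\mathrm T}\Big\}\big(\hat B_{\hat{\mathcal A},\hat{\mathcal A}}^{-1}\big)^{\mathrm T}.
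$$

**Remark 1.** No factors, loadings or precision matrices are estimated. The single communication round costs $O(Kp^2)$, as does the one-round version of Li et al. (2026). We make no privacy claim.

## 4. Theoretical properties

### 4.1 Theoretical properties of the pair score

**Assumption 1.** The two sites in pair $m$ have the same idiosyncratic covariance, denoted by $\Sigma_m$.

**Assumption 2.** The eigenvalues of $\Sigma_E^{(k)}$ lie in $[1/L,L]$, $\sigma_k^2\ge1/L$, and $\|\phi^{(k)}\|_2\le L$. The coordinates of $(h,(\Sigma_E^{(k)})^{-1/2}E,\xi)$ are independent, with sub-Gaussian norms at most $L$.

**Assumption 3.** For every $m$, $\lambda_1^2(\Psi_m)\le Lp$ and $\max_j(P_m)_{j,j}\le L/p$.

**Remark 2.** Assumption 1 is the main addition to the model of Li et al. (2026). It describes sites that sample the same population and differ in their technical factors. Proposition 1 shows that it cannot simply be dropped. Neither $\Sigma_m$ nor its inverse need be sparse. Assumption 3 spreads the loadings over the predictors but does not require them to be strong.

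The first result shows that the pair score carries no confounding bias.

**Theorem 1.** *Under model (2.2) and Assumption 1, for all loadings and all $b$,*

$$
\mathsf E\,U_m(b)=d_mP_m^\perp\Sigma_m(\beta-b).
$$

Only second moments are needed. The cost of exactness is measured, for $d_m>0$, by

$$
\Delta_m=\prod_{i=1}^{r_m}\Big\{1+\frac{\sqrt{p/n}}{\lambda_i^2(\Psi_m)}\Big\}-1,\qquad\Delta=\max_m\Delta_m.
$$

**Theorem 2.** *Under Assumptions 1–3, if $d_m>0$, then the following hold for all $j,l\in[p]$ and $t\ge2$.*

*(a) $\|U_{m,j}(\beta)\|_{L^t}\le Ct^{r_m+1}d_m(1+\Delta_m)n^{-1/2}$.*

*(b) $\|(\hat B_m-\mathsf E\hat B_m)_{j,l}\|_{L^t}\le Ct^{r_m+1}d_m(n^{-1/2}+\Delta_m)$.*

*(c) $U_m(\beta)=d_m(Z_m+R_m)$, where $R_m$ is centered and uncorrelated with $Z_m$, and*

$$
Z_m=\sum_{k=2m-1}^{2m}\frac1{2n_k}\sum_{i\text{ at site }k}P_m^\perp E_i\xi_i,\qquad\|R_{m,j}\|_{L^2}\le\frac{C}{\sqrt n}\big(n^{-1/2}+\Delta_m^{1/2}+\Delta_m\big).
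$$

### 4.2 Theoretical properties of the distributed estimator

**Assumption 4.** For every $m$, $1/L\le w_md_m\le L$.

A common factor in the weights is absorbed by $\eta$, so equal weights suffice when the $d_m$ are comparable. If all singular values of each $\Psi_m$ are of order $\sqrt p$, one can take $w_m=p^{-r_m}$.

**Theorem 3.** *Under Assumptions 1–4, suppose that $K\ge(\log p)^{2\bar r+3}$, $s\le cp$ and*

$$
s(n^{-1/2}+\Delta)\sqrt{(\log p)/K}\le c. \tag{4.1}
$$

*Let $\eta=C_0(1+\Delta)\sqrt{(\log p)/N}$ for a large enough $C_0=C_0(L)$. With probability at least $1-2/p$,*

$$
\|\tilde\beta-\beta\|_2\le C(1+\Delta)\sqrt{s(\log p)/N}.
$$

**Corollary 1.** *In Theorem 3, let $p\to\infty$ with $|\mathcal A|=s$ fixed and $\Delta=O(1)$. Suppose that $\sqrt{(\log p)/N}\ll\eta'\ll\min_{j\in\mathcal A}|\beta_j|$. Then*

$$
\mathsf P(\hat{\mathcal A}=\mathcal A)\to1,\qquad\hat\Omega^{-1/2}(\hat\beta_{\mathcal A}-\beta_{\mathcal A})\xrightarrow{d}\mathcal N(0,I_s).
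$$

*Suppose further that $\Delta\to0$, $\max_m|w_md_m-1|\to0$, $n_k=n\to\infty$, $\sigma_k=\sigma$ and $\Sigma_m=\Sigma$. Then $N\hat\Omega-\sigma^2(\Sigma_{\mathcal A,\mathcal A})^{-1}\to0$ in probability.*

**Remark 3.** The last covariance is that of least squares with both the confounders and $\mathcal A$ revealed. Neither result bounds $K$ or $N$ from above. The rate and the normal limit also allow $n$ to stay fixed. With one confounder per site, three observations per site suffice.

### 4.3 The minimax rate

Fix $q$, take $L$ large enough in terms of $q$, and let $0\le\tau^2\le p/(5q)$. Let $\mathcal P_q(\tau)$ consist of the Gaussian models (2.2) with $n_k=n$, $q_k=q$ and $\|\beta\|_0\le s$ that satisfy Assumptions 1–3 and

$$
\lambda_q^2(\Psi^{(k)})\ge p/L\ \text{ for all }k,\qquad\tau\le\lambda_{2q}(\Psi_m)\le\lambda_{q+1}(\Psi_m)\le2\tau\ \text{ for all }m.
$$

Thus the confounders are pervasive at every site, and $\tau$ controls only their heterogeneity. Define

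$$
\mathcal R_q(\tau)=\inf\Big\{\varrho:\inf_{\check\beta}\sup_{\mathcal P_q(\tau)}\mathsf P(\|\check\beta-\beta\|_2>\varrho)\le\tfrac14\Big\},\qquad\varepsilon=\sqrt{\frac{s\log p}N},\qquad\kappa=\frac{\sqrt{p/n}}{\tau^2}.
$$

The estimator $\check\beta$ may use all individual-level data, and $\kappa=\infty$ when $\tau=0$.

**Theorem 4.** *If $1\le s\le\sqrt p$, then $\mathcal R_q(\tau)\gtrsim\varepsilon+\min\{\kappa\varepsilon,p^{-1/2}\}$. This remains true if all $K$ sites are known to share one idiosyncratic covariance.*

**Theorem 5.** *Suppose that $1\le s\le\sqrt p$, $K\ge(\log p)^{4q+3}$ and $s^2\log p\le cK$.*

*(a) If $\kappa\le L$, then $\mathcal R_q(\tau)\asymp\varepsilon$.*

*(b) If $q=1$ and $sn\le Lp$, then $\mathcal R_1(\tau)\asymp\varepsilon+\min\{\kappa\varepsilon,p^{-1/2}\}$ for every $\tau$ in the stated range.*

If $N\gg ps\log p$ and $\kappa\to\infty$, Theorem 4 gives $\mathcal R_q(\tau)/\varepsilon\to\infty$. Hence the threshold $\tau\asymp(p/n)^{1/4}$ is sharp for every fixed $q$.

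**Remark 4.** The scale $\tau^2\asymp\sqrt{p/n}$ is that of the spiked covariance transition (Baik et al., 2005). Here it applies to the difference between two sites' loadings, although each loading is far above that transition. Below the threshold the loss is gradual. For $q=1$, the effective sample size is $Nn\tau^4/p$ until the error reaches $p^{-1/2}$.

Heterogeneity alone, without matching, does not remove the error floor.

**Proposition 1.** *If Assumption 1 is deleted from the definition of $\mathcal P_q(\tau)$, then $\mathcal R_q(\tau)\ge1/(16\sqrt p)$ for all $K$, all $s\ge1$ and every $\tau$ in the stated range.*

## 5. Conclusion

Sites with a common idiosyncratic covariance and different confounders can deconfound each other exactly. This removes the restriction $N\ll p$, and the heterogeneity needed for the oracle rate is only $(p/n)^{1/4}$, compared with loadings of size $p^{1/2}$.

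Three limitations remain. For $q\ge2$ we determine the threshold but not the rate below it. The method needs the $q_k$ and the order of the $d_m$, which site-wise trimming does not. Finally, we have not studied approximate matching of the covariances.

## Supplementary Materials

### S1 Auxiliary lemmas

Fix a pair. Write a polynomial $f$ of degree at most $r+1$ on a Euclidean space as $f(V)=\sum_lf_l[V,\dots,V]$, with $f_l$ symmetric and $l$-linear. Given one vector $V_i$ for each observation in the pair, define

$$
\mathcal Uf(V)=\sum_{l=0}^{r+1}\ \sum_{i_1,\dots,i_l\text{ distinct}}\omega_{i_1\dots i_l}\,f_l[V_{i_1},\dots,V_{i_l}],\qquad\omega_{i_1\dots i_l}=\frac1{(n_1)_a(n_2)_{l-a}},
$$

where $a$ counts the indices from site 1. Define the seminorm

$$
\|f\|_*^2=\sum_{l\ge1}n^{-l}\times(\text{sum of the squared coefficients of the monomials of degree }l).
$$

**Lemma 1.** *(a) If $V_i=\mu_k+W_i$ at site $k$, then $\mathcal Uf(V)=\mathcal U\{f(\mu_1+\mu_2+\cdot)\}(W)$.*

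*(b) Let the $W_i$ be independent and centered, with $\|\langle v,W_i\rangle\|_{L^t}\le Ct\|v\|_2$ for all $v$ and $t\ge2$. Then $\|\mathcal Uf(W)-f(0)\|_{L^t}\le Ct^{r+1}\|f\|_*$.*

*Proof.* (a) Expand by multilinearity. Summing $\omega$ over one index, within a given site, returns the weight of the remaining indices. Each argument that carries a $\mu_k$ therefore sums to $\mu_1+\mu_2$.

(b) Consider the term of degree $l$. By decoupling (de la Peña and Giné, 1999, Theorem 3.1.1), its $L^t$ norm is at most a constant times that of the same sum with the $l$ arguments taken from independent copies of $(W_i)$. By Bernstein's inequality, the concatenation $W$ of the $W_i$ satisfies the same bound on linear forms. For coefficients $A_\alpha$ independent of $W$, conditioning and Minkowski's inequality give

$$
\Big\|\sum_\alpha A_\alpha W_\alpha\Big\|_{L^t}\le Ct\Big(\sum_\alpha\|A_\alpha\|_{L^t}^2\Big)^{1/2}.
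$$

Applying this $l$ times bounds the term by $(Ct)^l(\sum\omega^2)^{1/2}$ times the Frobenius norm of $f_l$. That norm is at most the Euclidean norm of the monomial coefficients, and $\sum\omega^2\le Cn^{-l}$. ∎

**Lemma 2.** *Let $W_1,\dots,W_M$ be independent and centered, with $\|W_m\|_{L^t}\le At^\alpha$ for $t\ge2$, where $\alpha\le C$. If $M\ge c(\log p)^{2\alpha+1}$, then $|M^{-1}\sum_mW_m|\le CA\sqrt{(\log p)/M}$ with probability at least $1-p^{-3}$.*

*Proof.* The Rosenthal inequality of Pinelis (1994, Theorem 4.1) gives

$$
\Big\|\sum_mW_m\Big\|_{L^t}\le C\sqrt t\Big(\sum_m\mathsf EW_m^2\Big)^{1/2}+Ct\big\|\max_m|W_m|\big\|_{L^t}\le CA\big(\sqrt{tM}+t^{\alpha+1}M^{1/t}\big).
$$

For $t=3\log p$ we have $M^{1/2-1/t}\ge ct^{\alpha+1/2}$, so the right side is at most $CA\sqrt{tM}$. Markov's inequality completes the proof. ∎

The next bound uses the standard expansion for Gaussian mixtures; compare Wu and Zhou (2021).

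**Lemma 3.** *Let $Q_\mu=\frac12\mathcal N(\mu,I_n)+\frac12\mathcal N(-\mu,I_n)$ and $R=\max(\|\mu\|_2,\|\mu'\|_2)$. Then $\mathrm{KL}(Q_\mu\|Q_{\mu'})\le5R^2\|\mu-\mu'\|_2^2$.*

*Proof.* Convexity gives the bound $\|\mu-\mu'\|_2^2/2$, which suffices if $R\ge1$. Let $R<1$. Relative to $\mathcal N(0,I_n)$, the density of $Q_\mu$ is $f_\mu(x)=e^{-\|\mu\|_2^2/2}\cosh(\mu^{\mathrm T}x)\ge e^{-1/2}$, and $\langle f_\mu,f_{\mu'}\rangle=\cosh(\mu^{\mathrm T}\mu')$. Bounding KL by the chi-squared divergence,

$$
\mathrm{KL}\le e^{1/2}\sum_{l\ge1}\frac{\|\mu^{\otimes2l}-\mu'^{\otimes2l}\|_2^2}{(2l)!}\le e^{1/2}R^2\|\mu-\mu'\|_2^2\sum_{l\ge1}\frac{(2l)^2}{(2l)!}.
$$

The last sum equals $e$, and $e^{3/2}<5$. ∎

### S2 Proofs of theorems

#### S2.1 Proof of Theorem 1

Fix $u$. Let $\varsigma_i=1$ at site 1 and $\varsigma_i=-1$ at site 2, and set

$$
f(D,v)=(-1)^{q_2}u^{\mathrm T}T_r(D)v,\qquad V_i=(\varsigma_ix_ix_i^{\mathrm T},\,x_i\rho_i/2),\qquad\rho_i=y_i-x_i^{\mathrm T}b.
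$$

The polynomial $f$ is homogeneous of degree $r+1$. By (2.1), $f(\sum_it_iV_i)$ is, up to sign, the derivative at $\theta=0$ of

$$
S_{r+1}\Big\{\sum_it_ix_i(\varsigma_ix_i+\theta\rho_iu/2)^{\mathrm T}\Big\}.
$$

A minor is affine in the coefficient of a rank-one matrix, so no $t_i$ appears squared. Put $t_i=z$ at site 1 and $t_i=1$ at site 2. The coefficient of $z^a$ is then the sum of $f_{r+1}$ over tuples of distinct indices, $a$ of them from site 1. Hence

$$
u^{\mathrm T}U(b)=\mathcal Uf(V). \tag{S.1}
$$

By Lemma 1(a) and independence, the expectation is $f(D,v)$, where

$$
D=\Psi^{\mathrm T}J\Psi,\qquad v=\frac12\sum_{k=1}^2\big\{\Sigma_X^{(k)}(\beta-b)+\Psi^{(k)\mathrm T}\phi^{(k)}\big\}.
$$

In an eigenbasis of $D$, (2.1) shows that $T_r(D)$ is diagonal. Its $i$th entry is the $r$th elementary symmetric function of the eigenvalues other than the $i$th. If $d=0$, then $D$ has rank below $r$, so $T_r(D)=0$. If $d>0$, then $D$ has the same null space as $\Psi$, and its $r$ nonzero eigenvalues have product $\det(J\Psi\Psi^{\mathrm T})=(-1)^{q_2}d$. In both cases $(-1)^{q_2}T_r(D)=dP^\perp$. Finally, $P^\perp v=P^\perp\Sigma(\beta-b)$. ∎

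#### S2.2 Proof of Theorem 2

Use (S.1) with $u=e_j$. For (a) and (c), $\rho_i=h_i^{\mathrm T}\phi^{(k)}+\xi_i$. For (b), the same identity represents $(\hat B_m)_{j,l}$ with $\rho_i=x_{i,l}$. In both cases $\mathsf{Var}(\rho_i)\le C$, because $\|\Psi e_l\|_2^2\le\lambda_1^2(\Psi)P_{l,l}\le L^2$.

*Whitening.* The polynomial $f$ is invariant under a joint rotation of $(u,D,v)$. Rotate so that $\Gamma=I+\Psi^{\mathrm T}\Psi$ is diagonal, with entries $\gamma_i=1+\lambda_i^2(\Psi)$ for $i\le r$ and $\gamma_i=1$ otherwise. The vector $\tilde u=\Gamma^{-1/2}u$ satisfies

$$
\|\tilde u\|_2\le1,\qquad\sum_{i\le r}\tilde u_i^2\le L/p. \tag{S.2}
$$

Let $\tilde x_i=\Gamma^{-1/2}x_i$. Its covariance is at most $LI$, since $\Sigma_X^{(k)}\preceq L\Gamma$. Let $W_i$ be the centered version of $(\varsigma_i\tilde x_i\tilde x_i^{\mathrm T},\tilde x_i\rho_i/2)$. A unit linear form in $W_i$ is a centered quadratic form in the independent coordinates of Assumption 2, and its matrix has Frobenius norm at most $C$. By the Hanson–Wright inequality (Rudelson and Vershynin, 2013), its $L^t$ norm is at most $Ct$. Thus Lemma 1(b) applies.

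The two site means add up to a point $(M,\mu)$. Here $M=\Gamma^{-1/2}\Psi^{\mathrm T}J\Psi\Gamma^{-1/2}$ is supported on $[r]\times[r]$ and has norm at most one, and $\|\mu\|_2\le C$. By Lemma 1(a) and (2.1), the statistic equals $\mathcal UF(W)$, where

$$
F(G,g)=(-1)^{q_2}\sum_{|I|=r+1}\gamma_I\,\tilde u_I^{\mathrm T}\operatorname{adj}\{(M+G)_{I,I}\}(\mu+g)_I,\qquad\gamma_I=\prod_{i\in I}\gamma_i.
$$

We treat all entries of $G$ and $g$ as separate variables and bound $\|F\|_*$.

Apart from the factor $\gamma_I$, each summand is a signed sum of at most $C$ products. Each product contains one entry of $\tilde u_I$ and exactly one entry from each row $i\in I$ of the array $[M+G,\ \mu+g]$.

Write $I=I_0\cup I_1$, where $I_0=I\cap[r]$, $|I_0|=r-a$ and $|I_1|=a+1$. Then $\gamma_I=\gamma_{I_0}$. With $\nu=\sqrt{p/n}\ge1$, we have

$$
\gamma_{[r]}\le d(1+\Delta_m),\qquad\sum_{I_0\subsetneq[r]}\gamma_{I_0}\nu^{r-|I_0|}\le\prod_{i\le r}\{\lambda_i^2(\Psi)+2\nu\}-d\le2^rd\Delta_m. \tag{S.3}
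$$

*Part (a).* Here $\mu$ is supported on $[r]$. Every monomial in the summand for $I$ therefore contains one variable from each row in $I_1$, and none from any other row outside $[r]$. It has degree at least $a+1$, and it determines $I_1$. For fixed $I_0$, different sets $I_1$ thus contribute disjoint sets of monomials.

Each summand has at most $C$ coefficients, each bounded by $C\gamma_{I_0}\|\tilde u_I\|_2$. By (S.2),

$$
\sum_{I_1}\|\tilde u_I\|_2^2\le p^a+p^{a+1}L/p\le Cp^a.
$$

The terms with a given $I_0$ therefore have seminorm at most $C\gamma_{I_0}\nu^an^{-1/2}$. Summing with (S.3) gives $\|F\|_*\le Cd(1+\Delta_m)n^{-1/2}$, which proves (a).

*Part (b).* Choose the rotation of the last $p-r$ coordinates so that $\mu$ is supported on $[r+1]$. The products not containing $\mu_{r+1}$ are bounded as in (a). A product containing $\mu_{r+1}$ has $r+1\in I_1$ and contains one variable from each of the other $a$ rows of $I_1$. Its monomials again determine $I_1$, and they have degree at least $a$. There are at most $p^a$ such sets $I_1$.

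For a given $I_0$, these products have seminorm at most $C\gamma_{I_0}\nu^a$ if $a\ge1$. If $a=0$, the bound is $C\gamma_{[r]}n^{-1/2}$, because the seminorm ignores constants. Now (S.3) proves (b).

*Part (c).* In the count for (a), the monomials of degree at least two have total seminorm at most

$$
Cd\Delta_mn^{-1/2}+Cd(1+\Delta_m)n^{-1}.
$$

By Lemma 1(b), their contribution obeys the bound claimed for $dR_{m,j}$. It is uncorrelated with every sum of functions of single observations.

The linear part comes only from the sets $I=[r]\cup\{i\}$, with the perturbation in row $i$. Taking a Schur complement in (2.1), the derivative of $f$ at $(D,v)$ in the direction $(\dot D,\dot v)$ is

$$
d\big\{u^{\mathrm T}P^\perp(\dot v-\dot D\zeta)+\operatorname{tr}(P^\perp\dot D)\,u^{\mathrm T}\zeta\big\},\qquad\zeta=D^+v=\tfrac12\Psi^+J\phi.
$$

Here $\phi$ stacks $\phi^{(1)}$ and $\phi^{(2)}$, and $+$ denotes the Moore–Penrose inverse. For observation $i$ at site $k$, we have $\Psi^{(k)}\zeta=\varsigma_i\phi^{(k)}/2$ and $P^\perp x_i=P^\perp E_i$. The confounders therefore cancel, and the observation contributes $d/n_k$ times the centered version of

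$$
\tfrac12u^{\mathrm T}P^\perp E_i\xi_i-\varsigma_i(u^{\mathrm T}P^\perp E_i)(E_i^{\mathrm T}\zeta)+\varsigma_i\|P^\perp E_i\|_2^2\,u^{\mathrm T}\zeta.
$$

The first term gives $Z_m$. It is uncorrelated with the other two, because $\xi_i$ is centered and independent of $E_i$. Those two have standard deviation at most $C\|\zeta\|_2$, since $\mathsf{Var}\|P^\perp E_i\|_2^2\le Cp$ and $|u^{\mathrm T}\zeta|\le\sqrt{L/p}\,\|\zeta\|_2$. Finally, $\|\zeta\|_2\le C/\lambda_r(\Psi)\le C\Delta_m^{1/2}$. ∎

#### S2.3 Proof of Theorem 3

By Theorem 1, $\mathsf E\bar U(\beta)=0$ and $B:=\mathsf E\hat B=(2/K)\sum_mw_md_mP_m^\perp\Sigma_m$. Theorem 2, Lemma 2 and a union bound show that, with probability at least $1-2/p$,

$$
\|\bar U(\beta)\|_\infty\le\eta,\qquad\max_{j,l}|(\hat B-B)_{j,l}|\le C(n^{-1/2}+\Delta)\sqrt{(\log p)/K}.
$$

On this event $\beta$ is feasible, so $v=\tilde\beta-\beta$ satisfies $\|v\|_1\le2\sqrt s\|v\|_2$. Assumption 3 gives $\|P_mv\|_2\le\sqrt{L/p}\,\|v\|_1$, and hence

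$$
v^{\mathrm T}P_m^\perp\Sigma_mv\ge\big(L^{-1}-2L\sqrt{Ls/p}\big)\|v\|_2^2\ge\|v\|_2^2/(2L). \tag{S.4}
$$

Together with (4.1), this yields

$$
c\|v\|_2^2\le v^{\mathrm T}\hat Bv\le2\eta\|v\|_1\le4\eta\sqrt s\|v\|_2.\qquad∎
$$

#### S2.4 Proof of Theorem 4

*Construction.* First let $q=1$. Take disjoint sets $J_0,\dots,J_3\subset[p]$ of size $p_0=\lfloor p/(3q+1)\rfloor$. Let $\psi$ be the indicator vector of $J_3$, and put $\theta=\tau/\sqrt{p_0}\le1$. Let $\delta_k$ have entries $\pm\theta$ on $J_1$ for odd $k$, or on $J_2$ for even $k$, and zeros elsewhere.

Let $b$ be $s$-sparse and supported on $J_0$, with $\|b\|_2\le1/(8\sqrt p)$, and put $a_b=(1+\|b\|_2^2)^{1/2}$. For a standard Gaussian vector $(h,g,\xi)\in\mathbb R\times\mathbb R^p\times\mathbb R$, set

$$
h_b=(h-b^{\mathrm T}g)/a_b,\qquad x=h\psi+h_b\delta_k+g,\qquad y=h+\xi.
$$

With $\psi_b=(\psi-b)/a_b$ and $E=h\psi+g-h_b\psi_b$, this reads

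$$
y=x^{\mathrm T}b+a_bh_b+\xi,\qquad x=h_b(\psi_b+\delta_k)+E.
$$

The variable $h_b$ is standard Gaussian and uncorrelated with $E$. Thus (2.2) holds with $\beta=b$ and confounder $h_b$. At every site,

$$
\mathsf{Cov}(E)=I+a_b^{-2}\big(\|b\|_2^2\psi\psi^{\mathrm T}+\psi b^{\mathrm T}+b\psi^{\mathrm T}-bb^{\mathrm T}\big), \tag{S.5}
$$

which is within $1/2$ of $I$ in operator norm.

The squared singular values of $\Psi_m$ are $\tau^2$ and $2\|\psi_b\|_2^2+\tau^2$, and $\|\psi_b\|_2^2\asymp p$. Its row space is spanned by the orthogonal vectors $\delta_{2m-1}-\delta_{2m}$ and $2\psi_b+\delta_{2m-1}+\delta_{2m}$. Each satisfies $\|v\|_\infty^2\le C\|v\|_2^2/p$. The model therefore lies in $\mathcal P_1(\tau)$ for every choice of signs.

*Divergence.* Let $\mathbb P_b$ be the law of all the data when the signs are independent and uniform. At one site, condition on $(h,g_{J_0},g_{J_3},\xi)$ for all $n$ observations. The law of these variables does not depend on $b$. Given them, only the $p_0$ columns that carry $\delta_k$ have a law depending on $b$. These columns are independent with law $Q_{\theta\mathbf h_b}$, where $\mathbf h_b\in\mathbb R^n$ collects the values of $h_b$.

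We have $\mathsf{Var}(h-h_b)=2-2/a_b\le\|b\|_2^2$. Data processing, Lemma 3 and the Cauchy–Schwarz inequality give

$$
\mathrm{KL}(\mathbb P_b\|\mathbb P_0)\le5Kp_0\theta^4\,\mathsf E\big\{(\|\mathbf h_b\|_2^2+\|\mathbf h_0\|_2^2)\|\mathbf h_b-\mathbf h_0\|_2^2\big\}\le\frac{30Kn^2\tau^4}{p_0}\|b\|_2^2\le\frac{CN\|b\|_2^2}{\kappa^2}.
$$

*Conclusion.* There is a set of $s$-sparse unit vectors on $J_0$ with pairwise distances at least $c$ and log-cardinality at least $cs\log(p_0/s)$ (Massart, 2007, Lemma 4.10). The latter is of order $s\log p$. Scale the set by a small multiple of $\min\{\kappa\varepsilon,p^{-1/2}\}$. By Fano's inequality, every test among the resulting $\mathbb P_b$ has average error at least $1/2$. Each $\mathbb P_b$ is a mixture of models in the class with $\beta=b$, so $\mathcal R_1(\tau)\gtrsim\min\{\kappa\varepsilon,p^{-1/2}\}$.

For the term $\varepsilon$, fix the design with $b=0$ and fixed signs. Let $y=x^{\mathrm T}\beta+h+\xi$, with $\beta$ supported on $J_0$. Even if $h$ is revealed, the divergence from $\beta=0$ is $N\|\beta\|_2^2/2$. The same packing gives $\mathcal R_1(\tau)\gtrsim\varepsilon$.

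For $q>1$, place $q-1$ independent copies of the $b=0$ design on $3(q-1)$ further blocks, with confounders that do not affect $y$. The models then lie in $\mathcal P_q(\tau)$, and the divergence bounds are unchanged. ∎

#### S2.5 Proof of Theorem 5

Theorem 4 gives the lower bounds. For $\tau>0$, the weights $w_m=(p\tau^2)^{-q}$ satisfy Assumption 4 after enlarging $L$. In (a) we have $\Delta\le C$, so Theorem 3 applies.

In (b), $\Delta\le C(1+\kappa)$. The left side of (4.1) is at most

$$
Cs\sqrt{(\log p)/K}+C\sqrt{sn}\,\kappa\varepsilon.
$$

Since $sn\le Lp$, condition (4.1) holds whenever $\kappa\varepsilon\le c_1p^{-1/2}$ for a small constant $c_1$. Theorem 3 then gives error $C(1+\kappa)\varepsilon$. In the remaining case, which includes $\tau=0$, it suffices to attain error $C(\varepsilon+p^{-1/2})$.

To do so, divide each site's data into $\lfloor n/3\rfloor$ triples, with members indexed by $0,1,2$. Let $\bar U'(b)=\bar U'(0)-\hat B'b$ be the average over all triples of

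$$
p^{-2}(x_1^{\mathrm T}x_2)\big\{(x_1^{\mathrm T}x_2)x_0-(x_2^{\mathrm T}x_0)x_1\big\}(y_0-x_0^{\mathrm T}b).
$$

At site $k$, write $\Sigma=\Sigma_X^{(k)}$ and $\psi=\Psi^{(k)\mathrm T}$. The mean of this expression is $B'_k(\beta-b+b^{(k)})$, where

$$
B'_k=p^{-2}\{\operatorname{tr}(\Sigma^2)I-\Sigma^2\}\Sigma,\qquad b^{(k)}=\frac{(\Sigma_E^{(k)})^{-1}\psi\,\phi^{(k)}}{1+\psi^{\mathrm T}(\Sigma_E^{(k)})^{-1}\psi}.
$$

One eigenvalue of $\Sigma$ is of order $p$, and the others lie in $[1/L,L]$ by interlacing. Hence all eigenvalues of the symmetric matrix $B'_k$ lie in $[c,C]$. Also, $\|b^{(k)}\|_2\le Cp^{-1/2}$.

The variables $\|x\|_2/\sqrt p$, $e_j^{\mathrm T}x$ and $y-x^{\mathrm T}\beta$ have $L^t$ norms at most $C\sqrt t$. By Hölder's inequality, each entry of a summand of $\bar U'(\beta)$ or $\hat B'$ has $L^t$ norm at most $Ct^3$. By Lemma 2, with probability at least $1-2/p$, all entries of $\bar U'(\beta)$ and $\hat B'$ are within $C\sqrt{(\log p)/N}$ of their means.

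Let $\|v\|_{(s)}=\max_{|I|=s}\|v_I\|_2$. On this event $\|\bar U'(\beta)\|_{(s)}\le\eta_0:=C(\varepsilon+p^{-1/2})$. Minimize $\|b\|_1$ subject to $\|\bar U'(b)\|_{(s)}\le\eta_0$. The error $v$ satisfies $\|v\|_1\le2\sqrt s\|v\|_2$. Sorting its entries by magnitude into blocks of size $s$, and using $s^2\log p\le cN$, gives

$$
c\|v\|_2^2\le v^{\mathrm T}\hat B'v\le(\|v\|_2+\|v\|_1/\sqrt s)\,\|\hat B'v\|_{(s)}\le6\eta_0\|v\|_2.\qquad∎
$$

### S3 Proofs of the corollary and the proposition

*Proof of Corollary 1.* Selection consistency follows from Theorem 3. On the event $\hat{\mathcal A}=\mathcal A$,

$$
\hat\beta_{\mathcal A}-\beta_{\mathcal A}=\hat B_{\mathcal A,\mathcal A}^{-1}\bar U_{\mathcal A}(\beta).
$$

Here $\hat B_{\mathcal A,\mathcal A}-B_{\mathcal A,\mathcal A}\to0$ in probability, and the singular values of $B_{\mathcal A,\mathcal A}$ lie in $[c,C]$ by (S.4).

The vectors $\sqrt n\,w_mU_{m,\mathcal A}(\beta)$ are independent and centered. Their fourth moments are bounded by Theorem 2(a). Their covariances are at least $cI$ by Theorem 2(c), because $(P_m^\perp\Sigma_mP_m^\perp)_{\mathcal A,\mathcal A}\succeq L^{-1}(1-sL/p)I$. Lyapunov's theorem applies to their average, and the law of large numbers applies to their outer products.

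Replacing $\beta$ by $\hat\beta$ changes these vectors by $\sqrt n\,w_m(\hat B_m)_{\mathcal A,\mathcal A}(\beta_{\mathcal A}-\hat\beta_{\mathcal A})$. By Theorem 2(b), the mean square of this change over $m$ is $O_{\mathsf P}(1/K)$. Slutsky's theorem gives the normal limit.

Under the further conditions, Theorem 2(c) and Assumption 3 give $N\,\mathsf{Cov}\{\bar U_{\mathcal A}(\beta)\}=\sigma^2\Sigma_{\mathcal A,\mathcal A}+o(1)$. Also $B_{\mathcal A,\mathcal A}=\Sigma_{\mathcal A,\mathcal A}+o(1)$, which proves the last claim. ∎

*Proof of Proposition 1.* Use the blocks of Section S2.4, with fixed signs and $\|\delta_k\|_2=3\tau/2$. Let $x=h(\psi+\delta_k)+g$ and $y=h+\xi$, which is a model with $\beta=0$.

Take $b=e_j/(8\sqrt p)$ with $j\in J_0$. The same random variables satisfy (2.2) with $\beta=b$, confounder $h_b$ and loading $(\psi+\delta_k-b)/a_b$. The idiosyncratic covariance is (S.5) with $\psi+\delta_k$ in place of $\psi$. It now depends on $k$ but is still within $1/2$ of $I$. The smallest singular value of $\Psi_m$ is $3\tau/(2a_b)\in[\tau,2\tau]$.

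The other class conditions, and the extension to $q>1$, follow as in Section S2.4. The two models give identical data distributions, and their coefficients differ by $1/(8\sqrt p)$. ∎

## References

Baik, J., G. Ben Arous, and S. Péché (2005). Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Annals of Probability 33*, 1643–1697.

Bonhomme, S. (2012). Functional differencing. *Econometrica 80*, 1337–1385.

Candès, E. and T. Tao (2007). The Dantzig selector: Statistical estimation when $p$ is much larger than $n$. *Annals of Statistics 35*, 2313–2351.

Ćevid, D., P. Bühlmann, and N. Meinshausen (2020). Spectral deconfounding via perturbed sparse linear models. *Journal of Machine Learning Research 21*, 1–41.

Chandra, N. K., D. B. Dunson, and J. Xu (2025). Inferring covariance structure from multiple data sources via subspace factor analysis. *Journal of the American Statistical Association 120*, 1239–1253.

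de la Peña, V. H. and E. Giné (1999). *Decoupling: From Dependence to Independence*. Springer.

De Vito, R., R. Bellio, L. Trippa, and G. Parmigiani (2019). Multi-study factor analysis. *Biometrics 75*, 337–346.

Dereziński, M. and M. W. Mahoney (2019). Distributed estimation of the inverse Hessian by determinantal averaging. *Advances in Neural Information Processing Systems 32*.

Drton, M., H. Massam, and I. Olkin (2008). Moments of minors of Wishart matrices. *Annals of Statistics 36*, 2261–2283.

Guo, Z., D. Ćevid, and P. Bühlmann (2022). Doubly debiased lasso: High-dimensional inference under hidden confounding. *Annals of Statistics 50*, 1320–1347.

Kivva, Y., S. Akbari, S. Salehkaleybar, and N. Kiyavash (2025). Causal effect identification in heterogeneous environments from higher-order moments. arXiv:2506.11756.

Li, Z., C. Huang, G. Qin, and Z. Zhu (2026). Deconfounded-debiased distributed estimation for high-dimensional multi-site data with heterogeneous pervasive hidden confounders. *Statistica Sinica*, doi:10.5705/ss.202026.0052.

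Massart, P. (2007). *Concentration Inequalities and Model Selection*. Springer.

Neyman, J. and E. L. Scott (1948). Consistent estimates based on partially consistent observations. *Econometrica 16*, 1–32.

Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability 22*, 1679–1706.

Rothenhäusler, D., P. Bühlmann, and N. Meinshausen (2019). Causal Dantzig: Fast inference in linear structural equation models with hidden variables under additive interventions. *Annals of Statistics 47*, 1688–1722.

Rudelson, M. and R. Vershynin (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electronic Communications in Probability 18*(82), 1–9.

Sturma, N., M. Drton, and D. Leung (2024). Testing many constraints in possibly irregular models using incomplete U-statistics. *Journal of the Royal Statistical Society, Series B 86*, 987–1012.

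Sun, Y., L. Ma, and Y. Xia (2024). A decorrelating and debiasing approach to simultaneous inference for high-dimensional confounded models. *Journal of the American Statistical Association 119*, 2857–2868.

Wu, Y. and H. H. Zhou (2021). Randomly initialized EM algorithm for two-component Gaussian mixture achieves near optimality in $O(\sqrt n)$ iterations. *Mathematical Statistics and Learning 4*, 143–220.
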